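# Learning the Confidence Width in Linear Bandits: An Exact Price of $d-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper Confidence Bound (UCB) algorithms for linear bandits add a multiple $\beta$ of a standard error to each estimated reward. Yang and Toni proposed to learn this width from data, so that it adapts to the structure of the problem. We ask how much adaptation any rule for learning the width can deliver. Our benchmark is the optimal instance-dependent regret $c\log T$.

A constant width can miss this benchmark by an arbitrarily large factor, even when it is tuned with full knowledge of the instance. For widths learned online, the best achievable factor in dimension $d$ is exactly $d-1$. A closed-form width attains this factor while keeping valid confidence bounds and $O(d\sqrt T\log T)$ worst-case regret. The matching lower bound covers every policy that favors arms with both a larger estimate and a larger standard error. In particular, UCB with a learned width is asymptotically optimal in the plane, where the standard counterexample to optimism lies. In higher dimensions, no rule for the width is optimal on all instances.

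## 1 Introduction

In a stochastic linear bandit, an agent repeatedly picks an arm and receives a noisy reward whose mean is linear in the arm's features. The arms share one parameter, so a poor arm may be the cheapest way to compare two good ones. The smallest regret achievable by a consistent policy is asymptotically $c\log T$, where the Graves–Lai constant $c$ accounts for all such opportunities [3, 4].

LinUCB [2] plays the arm maximizing an estimated reward plus $\beta$ standard errors, with $\beta$ taken from a concentration inequality. Lattimore and Szepesvári [3] showed that its regret can exceed $c\log T$ by any factor, already with three arms in the plane. It stops playing an informative arm once that arm is known to be poor.

Yang and Toni [1] treat $\beta$ as a quantity to be learned. Their algorithm SoftUCB smooths the maximum with a softmax and updates $\beta$ by gradient ascent, either offline or during play. This raises a question that does not depend on the update rule: *how close to $c\log T$ can an algorithm get when it controls only the width and the softmax temperature?*

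Our answer rests on two observations. First, a suitable width always selects the arm with the largest variance per unit of regret, which suffices to build a D-optimal design. Second, no width can favor an informative arm over a useless arm that looks slightly better and is more uncertain. Both observations lead to the same constant.

Our contributions are the following.

- We show that the best constant width, tuned offline on the instance itself, can lose an unbounded factor.
- We give a closed-form online width with regret at most $(d-1+o(1))\,c\log T$ on every instance.
- We prove that no rule for the width and the temperature improves the factor $d-1$.
- We show that the same algorithm keeps the worst-case guarantee of LinUCB and adapts to the instance at finite horizons.

**Notation.** We write $\|x\|_M=\sqrt{x^\top Mx}$, and $e_1,\dots,e_d$ is the standard basis. The number of plays of arm $i$ before round $t$ is $N_{i,t}$, and $N_i=N_{i,T+1}$. We drop the round index when it is clear.

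## 2 Related work

Learning exploration parameters by gradient ascent was proposed in [5] and applied to the UCB width in [1], which leaves the online analysis open. Widths have also been selected by a second bandit algorithm [6] or drawn at random [7]. Small fixed widths on curved arm sets are analyzed in [8]. These guarantees are not comparisons with the Graves–Lai constant.

The closest work is [3]. Its negative result assumes a width of order $\sqrt{\log T}$, with a constant fixed before the instance is chosen. Its authors note that unrestricted confidence sets can produce any behavior. We keep the usual ellipsoid and leave only its radius free, and our hard instances extend theirs. Bian and Tan [9] observed in experiments that an index policy can do well on the example of [3]. To our knowledge, no bounded ratio to $c$ was known for any choice of widths, and no lower bound was known for unrestricted widths.

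Outside the class studied here, the constant $c$ is attained exactly, by allocation programs [3], primal-dual methods [10] and information-directed sampling [11].

We borrow several ingredients. The optimistic gap estimate and the exploitation test come from [11]. Wang, Zhou and Jegelka [12] observed that minimizing a gap divided by a standard error is UCB with an adaptive width; we divide by the variance instead. Gap-weighted log-determinant designs appear in [13]. Our convergence argument follows Wynn's algorithm [14] and uses the Kiefer–Wolfowitz theorem [15].

## 3 Problem setting

The arm set $\mathcal A$ consists of $K$ distinct nonzero vectors $x_i$ with $\|x_i\|_2\le1$ that span $\mathbb R^d$, where $d\ge2$. At round $t$ the agent plays $i_t$ and observes $y_t=\mu_{i_t}+\eta_t$. Here $\mu_i=\langle x_i,\theta\rangle$, and the $\eta_t$ are independent standard normal variables. Our upper bounds use only that the noise is conditionally 1-sub-Gaussian.

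An *instance* is a pair $(\mathcal A,\theta)$ with a unique optimal arm, denoted $*$. Put $\Delta_i=\mu_*-\mu_i$ and $\Delta_{\min}=\min_{i\ne*}\Delta_i$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{i_t}$. A policy may depend on $\mathcal A$ and $T$. It is *consistent* if $R_T=o(T^a)$ on every instance, for every $a>0$.

With $G(n)=\sum_in_ix_ix_i^\top$, the Graves–Lai constant is [3]

$$
c=\inf\Big\{\sum_in_i\Delta_i:\ n\in[0,\infty)^K,\ G(n)\succ0,\ \|x_i\|^2_{G(n)^{-1}}\le\tfrac12\Delta_i^2\ \text{ for all }i\ne*\Big\}.\tag{1}
$$

**Learned-width policies.** Let

$$
V_t=I+\sum_{s<t}x_{i_s}x_{i_s}^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_{i_s},\qquad \hat\mu_{i,t}=\langle x_i,\hat\theta_t\rangle,\qquad w_{i,t}=\|x_i\|_{V_t^{-1}}.
$$

A *learned-width policy* chooses $\beta_t\in[0,\infty)$ and $\gamma_t\in[0,\infty]$ as arbitrary, possibly randomized, functions of the history. It then plays arm $i$ with probability

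$$
p_{i,t}\propto\exp\big(\gamma_t(\hat\mu_{i,t}+\beta_tw_{i,t})\big).\tag{2}
$$

For $\gamma_t=\infty$, it plays any maximizer of the index $\hat\mu_{i,t}+\beta_tw_{i,t}$. The SoftUCB index of [1] differs from this index by a term common to all arms. Hence (2) includes SoftUCB under every update rule that keeps its two parameters nonnegative.

A policy is *monotone* if $p_{i,t}\ge p_{j,t}$ whenever $\hat\mu_{i,t}>\hat\mu_{j,t}$ and $w_{i,t}>w_{j,t}$. Learned-width policies are monotone. So is any policy that maximizes a strictly increasing function of estimate and standard error, such as expected improvement.

## 4 Algorithms

We first define our width, then introduce the quantity that governs its regret, and finally state the results for the offline and online settings.

### 4.1 A closed-form width

Let $\ell_t=\log(t+2)$ and $\delta_t=1/((t+2)\ell_t^2)$. Define the base width

$$
b_t=\ell_t^{1/4}+\sqrt{\min\Big\{2\log\tfrac1{\delta_t}+d\ell_t,\ \ \big(1+\tfrac1{\ell_t}\big)\big(2\log\tfrac1{\delta_t}+3K\log(4\ell_t)\big)\Big\}}.
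$$

This sequence is increasing, and $2\ell_t\le b_t^2=O(d\ell_t)$ with an absolute constant. Moreover, $b_t^2/\log t\to2$.

The next lemma is a variant of the concentration bound in [3].

**Lemma 1.** *The following hold for every policy.*

*(a) If $\|\theta\|_2\le\ell_t^{1/4}$, then $\mathbb P(\|\hat\theta_t-\theta\|_{V_t}>b_t)\le2\delta_t$.*

*(b) There is $a_T=\Theta(\sqrt{\log\log T})$, depending only on $T$, $K$ and $\|\theta\|_2$, such that $\mathcal E_T=\{\|\hat\theta_t-\theta\|_{V_t}\le a_T\text{ for all }t\le T\}$ has probability at least $1-1/\log T$.*

> **Algorithm 1: TangentUCB.** At each round $t$:
>
> 1. Compute $u_t=\max_i(\hat\mu_i+b_tw_i)$ and $h_i=u_t-\hat\mu_i$.
> 2. Compute $\kappa_t=\min_ih_i/w_i^2$ and a minimizer $j$.
> 3. Call the round *certified* if some arm $g$ satisfies $\hat\mu_g-\hat\mu_i>b_t\|x_g-x_i\|_{V_t^{-1}}$ for all $i\ne g$. Otherwise, call it *inflated* if $\kappa_t\le\sqrt t$, and *capped* if $\kappa_t>\sqrt t$.
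> 4. Set $\beta_t=2h_j/w_j$ in an inflated round, and $\beta_t=b_t$ otherwise.
> 5. Play from (2), with any $\gamma_t$ that gives the maximizers of the index total probability at least $1-t^{-2}$.

Both $\gamma_t=\infty$ and a large finite $\gamma_t$ are allowed. The algorithm does not need the horizon. Only the empirically best arm can pass the test in step 3, so a round costs as much as in LinUCB.

To see where the width comes from, plot the arms as points $(w_i,\hat\mu_i)$. The parabola $u_t-\kappa_tw^2$ lies above all of them and touches arm $j$. Its tangent at that point also lies above all of them, and has slope $-2h_j/w_j$.

**Lemma 2.** *In a certified round, $g$ is the only maximizer of the index. In an inflated round, $\beta_t\ge2b_t$, and every maximizer $i$ of the index satisfies $h_i=\kappa_tw_i^2$.*

Both lemmas are proved in Appendix A. Since $\beta_t\ge b_t$, the algorithm is optimistic in the usual sense. The coverage constraint $|\hat\mu_i-\mu_i|\le\beta_tw_i$ imposed in [1] fails in a bounded expected number of rounds.

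### 4.2 The cost of one direction

Playing the optimal arm is free, so only directions in $x_*^\perp$ are costly to learn. Define

$$
\rho=\sup_{v\in x_*^\perp\setminus\{0\}}\ \frac{\max_{i\ne*}\langle x_i,v\rangle^2/\Delta_i^2}{\max_{j\ne*}\langle x_j,v\rangle^2/\Delta_j}.\tag{3}
$$

The numerator measures the information needed along $v$. The denominator is the most information along $v$ that one unit of regret can buy.

Call round $t$ *good* if $\|\hat\theta_t-\theta\|_{V_t}\le b_t$ and the played arm maximizes the index. In the next two lemmas, $H=1/\Delta_{\min}$. If $|\mu_i|\le\mu_*$ for all $i$, they also hold with $H=\rho$.

**Lemma 3.** *We have $0<\rho\le\min\{c/2,\ 1/\Delta_{\min}\}$. Every good round that is not certified satisfies $\kappa_t\le200Hb_t^2$.*

**Lemma 4.** *Let $\bar\kappa=200Hb_T^2$. On every sample path, at most $4d\bar\kappa^4$ rounds up to $T$ are both good and inflated. The sum of $\Delta_{i_t}$ over good rounds up to $T$ is $O\big(d\bar\kappa\log(2+\min\{T,\bar\kappa\})\big)$, with an absolute constant.*

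The proofs are in Appendix B.

### 4.3 Theoretical analysis

**Offline setting.** Offline training outputs one width for a given instance and horizon. Let $R_T(\beta)$ be the regret of (2) with $\beta_t=\beta$ and $\gamma_t=\infty$.

**Theorem 1.** *For every $M>0$, there is an instance with three arms in $\mathbb R^2$ on which*

$$
\liminf_{T\to\infty}\ \inf_{\beta\ge0}\frac{R_T(\beta)}{\log T}\ge Mc.
$$

**Online setting.** A width that changes during play achieves a bounded ratio.

**Theorem 2.** *On every instance, TangentUCB satisfies*

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\le2(d-1)\rho\le(d-1)\,c.
$$

**Theorem 3.** *For every $d\ge2$ and $\nu>0$, there is an instance with $d+1$ arms in $\mathbb R^d$ on which every consistent monotone policy satisfies*

$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge(d-1-\nu)\,c.
$$

A policy with a finite ratio to $c$ on every instance is consistent. Theorems 2 and 3 therefore give our main result.

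**Corollary.** *In every dimension $d\ge2$,*

$$
\min_{\text{learned-width policies}}\ \sup_{(\mathcal A,\theta)}\ \limsup_{T\to\infty}\frac{R_T}{c\log T}=d-1.
$$

*The value is the same for the larger class of monotone policies.*

**Finite horizons.** The inflated widths preserve the usual worst-case bound.

**Theorem 4.** *Let $\|\theta\|_2\le1$ and $T\ge2$. TangentUCB satisfies $R_T=O(d\sqrt T\log T)$, even if the optimal arm is not unique. On instances with $|\mu_i|\le\mu_*$ for all $i$, it also satisfies $R_T=O(\rho\,d\,b_T^2\log T)$. Both constants are absolute.*

The extra condition holds when the means are nonnegative, as in [1], or when $\mathcal A=-\mathcal A$. The gap-dependent bounds of [2, 11] scale with $1/\Delta_{\min}$. Here that factor is replaced by $\rho$, which is never larger and can be smaller by any factor.

Theorems 1, 2 and 3 are proved in Appendices C, D and E, and Theorem 4 in Appendix B.

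## 5 Examples

One family of instances gives both lower bounds. For $0<\varepsilon\le1/20$ and $B>0$, take

$$
x_i=e_i\ \ (1\le i\le d),\qquad x_0=(1-\varepsilon^3)e_1+\varepsilon^2e_2,\qquad \theta=B(e_1-\varepsilon e_2).\tag{4}
$$

Arm 1 is optimal. The gaps are $\Delta_0=2B\varepsilon^3$, $\Delta_2=B(1+\varepsilon)$, and $\Delta_j=B$ for $j\ge3$.

Put $L=1/(2B^2\varepsilon^2)$. In (1), take $n_0=0$ and $n_j=2/B^2$ for $j\ge3$, and let $n_1\to\infty$ and $n_2\downarrow L$. This gives

$$
c\le BL\big(1+\varepsilon+4(d-2)\varepsilon^2\big).\tag{5}
$$

Arm 2 is the cheap way to separate arms 0 and 1. A constant width plays arm 0 instead, and pays a factor of order $1/\varepsilon$. An online width can be raised until arm 2 is selected. However, the $d-2$ *decoys* $j\ge3$ have a slightly higher mean than arm 2. A monotone policy must play each of them about as often as arm 2, although they reveal nothing about arms 0 and 1.

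## 6 Conclusion

Learning the width online reduces the worst-case ratio between the regret of UCB and the optimal regret from infinity to $d-1$. Any further improvement requires a policy that sometimes prefers an arm with both a lower estimate and a lower standard error.

Our optimality statement concerns the worst ratio over instances. TangentUCB need not be the best learned-width policy on a particular instance. For example, on orthogonal arms its bound is $2(d-1)/\Delta_{\min}$, while classical UCB attains $\sum_{i\ne*}2/\Delta_i$. We leave open the best constant for each instance, and the best dependence on $d$ in the second bound of Theorem 4.

## Appendix A

**Proof of Lemma 1.** Let $\xi_t=\sum_{s<t}\eta_sx_{i_s}$ and $\Sigma_t=V_t-I$. Then $\|\hat\theta_t-\theta\|_{V_t}\le\|\xi_t\|_{V_t^{-1}}+\|\theta\|_2$.

Theorem 1 of [2] states that for fixed $U\succ0$, with probability at least $1-\delta$,

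$$
\|\xi_t\|^2_{(U+\Sigma_t)^{-1}}\le2\log\frac1\delta+\log\frac{\det(U+\Sigma_t)}{\det U}\qquad\text{for all }t.
$$

Taking $U=I$ and $\delta=\delta_t$ gives the first term in the minimum defining $b_t$.

For the second term, fix $n\ge1$ and $\alpha\in(0,1]$. Apply the bound to every matrix $U=\alpha(I+\sum_ik_ix_ix_i^\top)$ in which each $k_i$ is zero or a power of two not exceeding $n$. There are at most $(2+\log_2n)^K$ such matrices.

For each $t\le n$, one of them has $k_i\le N_{i,t}\le2k_i$ for all $i$. It satisfies $U+\Sigma_t\preceq(1+\alpha)V_t$ and $\Sigma_t\preceq(2/\alpha)U$. By a union bound, with probability at least $1-\delta$, for all $t\le n$,

$$
\|\xi_t\|^2_{V_t^{-1}}\le(1+\alpha)\Big(2\log\tfrac1\delta+2K\log(2+\log_2n)+d\log(1+2/\alpha)\Big).
$$

Recall that $d\le K$. Part (a) follows with $(n,\alpha,\delta)=(t,1/\ell_t,\delta_t)$, and part (b) with $(n,\alpha,\delta)=(T,1,1/\log T)$. ∎

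**Proof of Lemma 2.** In a certified round, $b_t(w_i-w_g)\le b_t\|x_g-x_i\|_{V_t^{-1}}<\hat\mu_g-\hat\mu_i$ for all $i\ne g$.

In an inflated round, $h_j\ge b_tw_j$ gives $\beta_t\ge2b_t$. Since $\beta_t=2\kappa_tw_j$,

$$
\hat\mu_i+\beta_tw_i=u_t+\kappa_tw_j^2-\kappa_t(w_i-w_j)^2-(h_i-\kappa_tw_i^2).
$$

Both subtracted terms are nonnegative and vanish at $i=j$. Hence both vanish at every maximizer. ∎

## Appendix B

We first record two facts. If arm $k$ attains the maximum defining $u_t$, then $\kappa_tw_k^2\le h_k=b_tw_k$, so

$$
h_k=b_tw_k\le b_t^2/\kappa_t.\tag{6}
$$

In a good round, $\mu_*\le u_t$, so every arm satisfies

$$
\Delta_i\le h_i+b_tw_i\le2h_i.\tag{7}
$$

**Proof of Lemma 3.** The arms span $\mathbb R^d$, so both maxima in (3) are positive, and $0<\rho\le1/\Delta_{\min}$. Let $n$ be feasible in (1) and let $v\in x_*^\perp$. For $i\ne*$, Cauchy–Schwarz gives

$$
\frac{2\langle x_i,v\rangle^2}{\Delta_i^2}\le\sum_{j\ne*}n_j\langle x_j,v\rangle^2\le\Big(\sum_jn_j\Delta_j\Big)\max_{j\ne*}\frac{\langle x_j,v\rangle^2}{\Delta_j}.
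$$

Thus $2\rho\le c$.

Next we show that for every $v\in\mathbb R^d$,

$$
\langle x_j,v\rangle^2\le\Delta_j+1/H\ \text{ for all }j\quad\Longrightarrow\quad|\langle x_*-x_i,v\rangle|\le5\sqrt H\,\Delta_i\ \text{ for all }i\ne*.\tag{8}
$$

For $H=1/\Delta_{\min}$, the triangle inequality gives the bound $(1+\sqrt2)\sqrt{\Delta_i}\le5\sqrt H\Delta_i$.

Now let $H=\rho$ and assume $|\mu_j|\le\mu_*$ for all $j$. By (3), for any nonzero vector in $x_*^\perp$, an arm $j$ attaining the maximum in the denominator has $\Delta_j\ge1/\rho$. In particular, $2\mu_*\ge1/\rho$.

Put $\lambda=\langle x_*,v\rangle/\mu_*$ and $v_0=v-\lambda\theta\in x_*^\perp$. The hypothesis for $j=*$ gives $|\lambda|\mu_*\le\rho^{-1/2}$, so $|\lambda|\le2\sqrt\rho$. If $v_0\ne0$, let $j\ne*$ maximize $\langle x_j,v_0\rangle^2/\Delta_j$. Then

$$
|\langle x_j,v_0\rangle|\le\sqrt{\Delta_j+1/\rho}+\rho^{-1/2}\le(1+\sqrt2)\sqrt{\Delta_j}.
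$$

By (3), $|\langle x_i,v_0\rangle|\le(1+\sqrt2)\sqrt\rho\,\Delta_i$ for all $i\ne*$. This also holds if $v_0=0$. The identity $\langle x_*-x_i,v\rangle=\lambda\Delta_i-\langle x_i,v_0\rangle$ now proves (8).

Finally, consider a good round in which $q:=b_t^2/\kappa_t<1/(200H)$. By (6), $u_t\le\mu_*+2q$. Therefore, for every arm $j$,

$$
\frac{(b_tw_j)^2}{q}\le h_j\le\Delta_j+2q+b_tw_j\le\Delta_j+\frac{5q}2+\frac{(b_tw_j)^2}{2q}.
$$

It follows that $(b_tw_j)^2\le2q(\Delta_j+1/H)$. So (8) applies to every $v$ with $\|v\|_{V_t}\le b_t/\sqrt{2q}$, and

$$
b_t\|x_*-x_i\|_{V_t^{-1}}\le5\sqrt{2qH}\,\Delta_i<\Delta_i/2\qquad(i\ne*).
$$

As the round is good, $\hat\mu_*-\hat\mu_i>\Delta_i/2$. Hence the round is certified. ∎

**Proof of Lemma 4.** By Lemma 2, (6) and (7), the arm $i$ played in a good round satisfies the following.

- In a certified round, $i$ is optimal.
- In an inflated round, $\Delta_i\le2\kappa_tw_i^2$ and $w_i\ge b_t/\kappa_t$.
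- In a capped round, $\Delta_i\le2b_t^2/\kappa_t\le2b_t^2/\sqrt t$.

The elliptical potential lemma [2, Lemmas 10 and 11] gives $\sum_{t\le n}w_{i_t,t}^2\le2d\log(1+n/d)$. The same bound holds for any set of $n$ rounds, since deleting the other rounds from $V_t$ only increases the standard errors.

Let $n$ be the number of good inflated rounds. By Lemma 3, each has $w_{i_t}\ge1/\bar\kappa$. Hence $n/d\le2\bar\kappa^2\log(1+n/d)\le2\bar\kappa^2\sqrt{n/d}$, so $n\le4d\bar\kappa^4$. These rounds contribute at most $4d\bar\kappa\log(1+\min\{T,4\bar\kappa^4\})$.

Good capped rounds have $t\le t_1:=\min\{T,\lceil\bar\kappa^2\rceil\}$ and $\sqrt t<\bar\kappa$. They contribute at most $4\bar\kappa b_{t_1}^2=O(d\bar\kappa\log(2+t_1))$. ∎

**Proof of Theorem 4.** The expected number of rounds that are not good is at most $\sum_t(2\delta_t+t^{-2})\le5$, and each costs at most 2. The three bounds listed above do not require a unique optimal arm. Since $\kappa_t\le\sqrt t$ in inflated rounds,

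$$
R_T\le10+4d\sqrt T\log(1+T/d)+4b_T^2\sqrt T=O(d\sqrt T\log T).
$$

The second claim follows from Lemma 4 with $H=\rho$. The additive constant is absorbed because $\rho\ge1/(2\mu_*)\ge1/2$. ∎

## Appendix C

**Proof of Theorem 1.** Take (4) with $d=2$ and $B=1$, so that $c\le\varepsilon^{-2}$ by (5). We show that $R_T(\beta)\ge(1-o(1))\log T/(1024\varepsilon^3)$ uniformly in $\beta$. Taking $\varepsilon$ small then proves the theorem.

*Case 1: $\beta^2\le\frac1{16}\log T$.* Generate the noise from two independent streams, one for arm 2 and one shared by arms 0 and 1. Let $Y_n$ be the sum of the first $n$ rewards of arm 2. Consider the event that $|Y_n|\le4n$ for all $n$ and the first noise of the shared stream is at most $-(4\beta+22)$. By Gaussian tail bounds, its probability is at least $T^{-1/2-o(1)}$.

On this event, suppose that arm 2 has been played $n$ times and the other arms once in total, with feature $x$ and reward $y\le-(4\beta+21)$. Put $\Lambda=\operatorname{diag}(1,1+n)$ and $\theta^0=Y_ne_2/(1+n)$. The rank-one update formula gives

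$$
\hat\theta=\theta^0-\lambda\Lambda^{-1}x,\qquad \lambda=\frac{\langle x,\theta^0\rangle-y}{1+x^\top\Lambda^{-1}x}>2\beta+8.
$$

For $i\in\{0,1\}$, we have $(x_i-e_2)^\top\Lambda^{-1}x\ge(1-\varepsilon^3)^2-\varepsilon^2\ge1/2$. Hence $\hat\mu_2-\hat\mu_i\ge-4+\lambda/2>\beta\ge\beta w_i$, and arm 2 is played again.

Thus $N_2\ge T-1$ on the event, and $R_T(\beta)\ge T^{1/2-o(1)}$.

*Case 2: $\beta^2>\frac1{16}\log T$.* Work on $\mathcal E_T$, with $T$ large enough that $a_T\le\beta/2$. The index of arm $i$ then lies between $\mu_i+\beta w_i/2$ and $\mu_i+3\beta w_i/2$. Arm 2 is played only if $3\beta w_2/2\ge1$. Since $w_{2,t}^2\le1/(1+N_{2,t})$, this gives $N_2\le9\beta^2/4$.

We may assume $\sum_t\Delta_{i_t}\le\log^2T$, since otherwise this path already has the required regret. At the last play of arm 1, we then have $w_1\le\sqrt{2/T}$. Cauchy–Schwarz with $e_2$, followed by a comparison of the indices of arms 0 and 1, gives

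$$
\frac{\varepsilon^2}{\sqrt{1+N_2+\varepsilon^4N_0}}\le w_0\le\frac{4\varepsilon^3}\beta+3\sqrt{2/T}.
$$

The left side is $\Omega(1/\log T)$, so the last term is at most half of it for large $T$. Hence $1+N_2+\varepsilon^4N_0\ge\beta^2/(64\varepsilon^2)$.

Since $1+N_2\le3\beta^2\le\beta^2/(128\varepsilon^2)$, we obtain

$$
\Delta_0N_0\ge\frac{\beta^2}{64\varepsilon^3}\ge\frac{\log T}{1024\varepsilon^3}.
$$

As $\mathbb P(\mathcal E_T)\ge1-1/\log T$ for every $\beta$, the claim follows. ∎

## Appendix D

**Proof of Theorem 2.** Fix an instance and put $m=d-1$, $r_t=\sum_{s<t}\Delta_{i_s}$ and $t_0=\lceil e^{\sqrt{\log T}}\rceil$. Constants may depend on the instance. Every $o(1)$ term is uniform over the rounds and sample paths under consideration. We use Lemmas 3 and 4 with $H=1/\Delta_{\min}$, so $\bar\kappa=O(\log T)$.

*Step 1: reduction to one event.* By Lemma 1(a), the expected number of rounds that are not good is $O(1)$. By Lemma 4, good rounds contribute $O(\log T\log\log T)$ on every path. Applying the same facts at horizon $t_0$ gives $\mathbb E\,r_{t_0}=O(\sqrt{\log T}\log\log T)$.

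Let $\mathcal G$ be the event that $\mathcal E_T$ holds, that $r_{t_0}\le(\log T)^{3/4}$, and that a maximizer of the index is played in every round $t\ge\log T$. By Markov's inequality and a union bound, $\mathbb P(\mathcal G^c)=O((\log T)^{-1/5})$. So $\mathcal G^c$ contributes $o(\log T)$ to the regret. It remains to prove that $r_{T+1}\le(1+o(1))m\rho b_T^2$ on $\mathcal G$.

On $\mathcal G$, every round from $\max\{\log T,e^{a_T^2/2}\}=(\log T)^{O(1)}$ to $T$ is good. By Lemma 4, the total number $N'$ of suboptimal plays is therefore $(\log T)^{O(1)}$.

From now on, consider only rounds $t\in[t_0/2,T]$, with $T$ large. They are good, and they satisfy $a_T/b_t=o(1)$ and $N_{*,t}\ge t_0/4$. None is capped, since $\bar\kappa<\sqrt t$.

*Step 2: removing the optimal arm.* Let $z_i$ be the orthogonal projection of $x_i$ onto $x_*^\perp$. On this $m$-dimensional space, put

$$
W_t=I+\sum_{s<t}z_{i_s}z_{i_s}^\top,\qquad \bar w_i=\|z_i\|_{W_t^{-1}}=\sup\{\langle x_i,v\rangle:\ v\in x_*^\perp,\ \|v\|_{V_t}\le1\}.
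$$

We claim that

$$
\bar w_i\le w_i\le\bar w_i+\zeta\quad\text{for all }i,\qquad \zeta=(\log T)^{O(1)}/\sqrt{t_0}.\tag{9}
$$

The first inequality is clear. For the second, let $\|v\|_{V_t}\le1$ and write $v=v_0+v_1$, with $v_0\perp x_*$ and $v_1$ parallel to $x_*$. Then $\|v_1\|_2\le1/(\|x_*\|_2\sqrt{N_{*,t}})$. With $V'=V_t-N_{*,t}x_*x_*^\top$,

$$
\|v_0\|_{V_t}=\|v_0\|_{V'}\le1+\sqrt{1+N'}\,\|v_1\|_2.
$$

Therefore $\langle x_i,v\rangle\le\bar w_i+2\sqrt{1+N'}\,\|v_1\|_2$, which proves (9). Note that $w_*\le\zeta$, and that $\zeta$ decays faster than every power of $1/\log T$.

*Step 3: the gap estimates are accurate.* Let $t\ge t_0$. By Lemma 4, only $(\log T)^{O(1)}$ rounds in $[t/2,t]$ are inflated. So some round $s$ in this interval is certified, necessarily with $g=*$.

The test in round $s$ and the event $\mathcal E_T$ give $\|x_*-x_i\|_{V_s^{-1}}\le\Delta_i/(b_s-a_T)$. Standard errors decrease with time and $b_t/b_s=1+o(1)$, so

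$$
(b_t+a_T)w_{i,t}\le(b_t+a_T)\Big(\zeta+\frac{\Delta_i}{b_s-a_T}\Big)=\Delta_i+o(1).
$$

It follows that $\mu_*\le u_t\le\mu_*+o(1)$, and that for every arm,

$$
w_i=o(1),\qquad \hat\mu_i=\mu_i+o(1),\qquad h_i=\Delta_i+o(1).\tag{10}
$$

*Step 4: two properties of an inflated round.* Let $M_t=\max_{i\ne*}\bar w_i^2/\Delta_i$. Suppose that round $t\ge t_0$ is inflated and that arm $j$ is played.

We have $w_j\ge1/\bar\kappa$, so (9) gives $j\ne*$ and $\bar w_j=(1-o(1))w_j$. By Lemma 2, arm $j$ maximizes $w_i^2/h_i$. With (10), this yields

$$
\bar w_j^2\ge(1-o(1))M_t\Delta_j.\tag{11}
$$

The round is not certified, so some $i\ne*$ has $b_t\|x_*-x_i\|_{V_t^{-1}}\ge\hat\mu_*-\hat\mu_i$. By (9) and (10), $b_t\bar w_i\ge(1-o(1))\Delta_i$. Definition (3) and the supremum formula for $\bar w_i$ give $\bar w_i^2/\Delta_i^2\le\rho M_t$. Hence

$$
M_t\ge\frac{1-o(1)}{\rho\,b_T^2}.\tag{12}
$$

*Step 5: the design becomes D-optimal.* Let $\mathcal D$ be the convex hull of the matrices $z_iz_i^\top/\Delta_i$, $i\ne*$. The $z_i$ span $x_*^\perp$. By the Kiefer–Wolfowitz theorem [15], the determinant has a unique maximizer $D_*\succ0$ on $\mathcal D$, and

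$$
\max_{i\ne*}\|z_i\|^2_{D_*^{-1}}/\Delta_i=m.\tag{13}
$$

Put $\phi_t=(\det W_t/\det D_*)^{1/m}$. Since $D_*\in\mathcal D$, the AM–GM inequality gives $M_t\ge\operatorname{tr}(W_t^{-1}D_*)\ge m/\phi_t$. In an inflated round $t\ge t_0$, (10) and (11) therefore imply

$$
\phi_{t+1}-\phi_t=\phi_t\big((1+\bar w_j^2)^{1/m}-1\big)\ge(1-o(1))\frac{\phi_t\bar w_j^2}m\ge(1-o(1))\Delta_j.
$$

Certified rounds change neither $\phi_t$ nor $r_t$. Summing gives $\phi_t\ge(1-o(1))(r_t-r_{t_0})$.

Let $\tau$ be the last inflated round in $[t_0,T]$. If there is none, or if $r_\tau\le(\log T)^{4/5}$, then $r_{T+1}=o(\log T)$ and we are done.

Otherwise, $\phi_\tau\ge(1-o(1))r_\tau$. The matrix $W_\tau/r_\tau$ is then within $1/r_\tau$ of $\mathcal D$ in operator norm, and its determinant is at least $(1-o(1))\det D_*$. By compactness of $\mathcal D$ and uniqueness of $D_*$, we get $W_\tau/r_\tau=D_*+o(1)$.

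By (13), $r_\tau M_\tau=m+o(1)$. Combining this with (12),

$$
r_{T+1}\le r_\tau+O(1)\le(1+o(1))\,m\rho\,b_T^2.
$$

Since $b_T^2/\log T\to2$ and $2\rho\le c$, the theorem follows. ∎

## Appendix E

We use the change-of-measure argument of [16] in the following form.

**Lemma 5.** *Let $(\mathcal A,\theta)$ and $(\mathcal A,\theta')$ be instances with different optimal arms, and put $Q=\sum_iN_i\langle x_i,\theta'-\theta\rangle^2$. For every consistent policy and every $\varepsilon\in(0,1)$, we have $\mathbb P_\theta(Q\le2(1-\varepsilon)\log T)\to0$.*

**Proof.** Under $\theta$, put $Z=\sum_{t\le T}\langle x_{i_t},\theta'-\theta\rangle\eta_t$. Then $d\mathbb P_{\theta'}/d\mathbb P_\theta=e^{Z-Q/2}$. Let $*$ be the optimal arm for $\theta$, and let $F$ be the event that

$$
Q\le2(1-\varepsilon)\log T,\qquad Z\ge-\tfrac\varepsilon2\log T,\qquad N_*\ge T/2.
$$

Consistency at $\theta'$ gives $\mathbb P_\theta(F)\le T^{1-\varepsilon/2}\,\mathbb P_{\theta'}(N_*\ge T/2)\to0$. Consistency at $\theta$ gives $\mathbb P_\theta(N_*<T/2)\to0$.

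Finally, $\mathbb E_\theta e^{-\lambda Z-\lambda^2Q/2}=1$. Markov's inequality with $\lambda=\varepsilon/4$ gives

$$
\mathbb P_\theta\big(Q\le2\log T,\ Z<-\tfrac\varepsilon2\log T\big)\le T^{-\varepsilon^2/16}.
$$

These three events cover $\{Q\le2(1-\varepsilon)\log T\}$. ∎

**Proof of Theorem 3.** Take (4) with $\varepsilon\le\min\{1/20,1/d\}$. Choose $B$ so large that $d\sum_{n\ge1}e^{-nB^2\varepsilon^2/8}\le\varepsilon$. Pass to a sequence of horizons attaining $\liminf R_T/\log T$. We may assume that $R_T=O(\log T)$ along it.

*Step 1: the necessary information.* Under $\theta'=\theta+2B\varepsilon(1+\varepsilon)e_2$, arm 0 is the unique optimal arm. By Lemma 5, with probability $1-o(1)$,

$$
N_2+\varepsilon^4N_0\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,L\log T.\tag{14}
$$

*Step 2: every decoy keeps up with arm 2.* A decoy $j\ge3$ has mean zero and is orthogonal to all other arms. Hence $w_{j,t}^2=1/(1+N_{j,t})$, and $\hat\mu_{j,t}$ is the sum of its observed noises divided by $1+N_{j,t}$. By the choice of $B$ and a union bound, with probability at least $1-\varepsilon$,

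$$
\hat\mu_{j,t}>-B\varepsilon/2\qquad\text{for all }j\ge3\text{ and all }t.\tag{15}
$$

For arm 2, we have $w_{2,t}^2\le1/(1+N_{2,t})$. Put $n_T=4a_T^2/(B\varepsilon)^2$, which is of order $\log\log T$. On $\mathcal E_T$, we have $\hat\mu_{2,t}\le-B\varepsilon/2$ whenever $N_{2,t}\ge n_T$.

Fix a decoy $j$ and let $X_t=N_{2,t}-N_{j,t}$. Suppose that (15) and $\mathcal E_T$ hold. If $X_t\ge n_T$, then $\hat\mu_{j,t}>\hat\mu_{2,t}$ and $w_{j,t}>w_{2,t}$. Monotonicity then gives $p_{2,t}\le p_{j,t}$.

The process $Z_t=X_t-\sum_{s<t}(p_{2,s}-p_{j,s})$ is a martingale. Considering the last time at which $X_t<n_T$, we obtain on these events

$$
N_2-N_j\le n_T+1+2\max_{t\le T+1}|Z_t|.
$$

By Doob's inequality, $\mathbb E\max_tZ_t^2\le4\,\mathbb E(N_2+N_j)\le4R_T/B=O(\log T)$. Thus, with probability at least $1-\varepsilon-o(1)$, (14) holds and every decoy satisfies $N_j\ge N_2-(\log T)^{2/3}$.

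*Step 3: the regret.* On that event, using $\varepsilon(d-1)\le2$,

$$
\sum_iN_i\Delta_i\ge B(d-1)N_2+2B\varepsilon^3N_0-o(\log T)\ge B(d-1)(N_2+\varepsilon^4N_0)-o(\log T).
$$

Taking expectations and using (5) and (14),

$$
\liminf_{T\to\infty}\frac{R_T}{c\log T}\ge\frac{(1-\varepsilon)^2\,(d-1)}{(1+\varepsilon)^2\,(1+\varepsilon+4d\varepsilon^2)}.
$$

The right side tends to $d-1$ as $\varepsilon\to0$. ∎

**Remark.** A large $B$ is needed only for policies that know the horizon. For a policy that does not, Lemma 5 with $\theta'=\theta+2Be_j$ shows that $N_{j,t}\to\infty$ almost surely, so $\hat\mu_{j,t}\to0$. Then (15) holds from some fixed round onward with probability at least $1-\varepsilon$. This suffices, since $X_t\ge n_T$ implies $t\ge n_T$, and $n_T\to\infty$. For such policies one may take $B=1/3$, and every parameter used in the proof lies in the unit ball.
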